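# The cost of not nesting in multi-fidelity computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost guarantees for multi-fidelity computer experiments assume that different fidelity levels are run at the same input sites. We ask what is lost when they are not. For the autoregressive Gaussian process model with a Matérn correlation of smoothness ν in dimension d, we prove that the errors of the levels then add by a different rule. Under a nested design, the mean squared error is the sum of the level errors. Under a space-filling design that keeps its sites apart, it has the order of their $\ell^{d/(d+2\nu)}$ quasi-norm, uniformly in the number of levels. We deduce the optimal cost of such designs and of designs randomized independently at each level. For prediction, they pay exactly one extra logarithm in the critical regime and a constant factor elsewhere. For the mean response, they pay an extra power of the accuracy.

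**Highlights**

- Matching error bounds are obtained for non-nested designs with any number of levels.
- The lower bounds hold for every predictor, including exact co-kriging.
- An explicit allocation attains the optimal cost order without repeating a site.

## 1. Introduction

A computer code can often be run at several accuracies, and a surrogate model can combine many cheap runs with a few expensive ones. The standard tool is the autoregressive model of Kennedy and O'Hagan (2000). It is usually paired with a nested design, in which each site of a higher level is also run at all lower levels (Qian, 2009).

The usual argument for nesting is computational: the predictor splits into one kriging problem per level (Le Gratiet and Garnier, 2014). Chen and Tuo (2024) used this splitting in a model with infinitely many levels. They derived the multi-level Gaussian process (MLGP) designs and bounded their cost in three regimes.

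This leaves a statistical question. Exact co-kriging is available for any design, and a new site might seem more informative than a repeated one. *Does the efficiency of an MLGP design come from its sample sizes alone, or must the sites be repeated?* With a fixed number of levels, the order of the predictive error turns out not to distinguish the two possibilities. They differ when the number of levels grows with the accuracy, as it does for Chen and Tuo.

The closest cost analyses are those of Sung et al. (2022) and Salatovic, Teckentrup and Krumscheid (2026) for prediction, and Li et al. (2023) for integration. All observe the differences of consecutive levels at common sites, as in multi-level Monte Carlo (Giles, 2015). For non-nested data there are fitting methods, such as that of Ma et al. (2019), and bounds on the gain from auxiliary outputs for a given design (Chen, Fan and Wang, 2026). We know of no earlier result that determines the error or the optimal cost of non-nested designs as the number of levels grows.

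This work provides such results. The error left by the lower levels acts as noise at each new site, and this effect compounds from level to level. Our proofs use two classical tools: local polynomial reproduction (Wendland, 2005) and lower bounds from bump functions (Ritter, 2000). The predictor in the upper bound corrects residuals successively, an idea also found in Floater and Iske (1996) and Krieg (2019). The new element is the sharp control of the compounding across fidelity levels.

Section 2 reviews the model, and Section 3 defines two classes of non-nested designs. Section 4 states the results. Section 5 gives the optimal designs and examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Review on Gaussian process regression and autoregressive models

### 2.1 Gaussian process regression

Let $\Omega=[0,1]^d$, with distances measured in the maximum norm. Let Φ be a Matérn correlation function with smoothness $\nu>0$, and put
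$$p=\frac{2\nu}{d},\qquad \theta=\frac1{1+p}=\frac d{d+2\nu}.$$
The fill distance of $X\subset\Omega$ is $\sup_{z\in\Omega}\operatorname{dist}(z,X)$. Kriging a process $GP(0,v\Phi)$ from $n$ quasi-uniform sites has integrated mean squared error of order $vn^{-p}$ (Tuo and Wang, 2020).

### 2.2 Autoregressive model

Let
$$y_k=\sum_{j=0}^k\delta_j,\qquad \delta_j\sim GP(0,v_j\Phi)\ \text{independent},$$
where $v_j>0$ and $\sum_jv_j<\infty$. A design consists of finite sets $X_0,\dots,X_K\subset\Omega$ of sizes $n_j$, with $n_K\ge1$. A *run* is a pair $(x,k)$ with $x\in X_k$, and it returns $y_k(x)$. Write
$$V(z)=\operatorname{Var}\big(y_K(z)\mid\text{data}\big),\qquad W=\operatorname{Var}\Big(\int_\Omega y_K\;\Big|\;\text{data}\Big).$$
The smallest mean squared $L^2$ error for predicting $y_\infty$ is $\int_\Omega V+\sum_{j>K}v_j$. For the mean response $\int_\Omega y_\infty$, it is $W$ plus a fixed positive multiple of $\sum_{j>K}v_j$.

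Call $b_j=v_jn_j^{-p}$ the *level errors*. A nested quasi-uniform design satisfies
$$\int_\Omega V\asymp\sum_{j=0}^Kb_j. \tag{1}$$

For statements about cost we follow Chen and Tuo (2024). Let $v_j=\sigma^2\lambda^{2j}$, and let a run at level $j$ cost $a^j$, where $a=e^\alpha>1$ and $\lambda^2=e^{-\beta}<1$. Put $\gamma=\alpha/\beta$. Their design predicts $y_\infty$ with mean squared error at most $\epsilon^2$ at cost
$$C_\epsilon^{\rm MLGP}\lesssim\begin{cases}\epsilon^{-2/p},&\gamma p<1,\\ \epsilon^{-2/p}|\ln\epsilon|^{1+1/p},&\gamma p=1,\\ \epsilon^{-2\gamma},&\gamma p>1.\end{cases} \tag{2}$$
We call the case $\gamma p=1$, or $2\alpha\nu=d\beta$, *critical*.

## 3. Designs without repeated sites

Sites may fail to coincide because they were kept apart, or because the levels were planned separately. We treat both situations.

**Assumption 1 (separated designs).** For every $j$, any two distinct runs of levels at least $j$ have sites at distance at least $\eta(n_j+\dots+n_K)^{-1/d}$.

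For example, take a nested quasi-uniform design and run each site only at its highest level.

**Assumption 2 (independent designs).** The sizes $n_j$ are fixed, and $X_0,\dots,X_K$ are random, mutually independent and independent of the $\delta_j$. Each site has density at most $A$. Each pair of distinct sites of one level has joint density at most $A$.

This covers uniform samples, independent Latin hypercube samples, and randomly ordered stratified samples. We fix $\eta\in(0,1/2]$ and $A\ge2$.

To allow arbitrary allocations in the lower bounds, fix $r>1$ and define
$$N_j=\sum_{k=j}^Kr^{k-j}n_k,\qquad N_{K+1}=N_K/r.$$
Then $N_j\ge rN_{j+1}$. A design is *regular* if $N_j\lesssim n_j$ and $X_j$ has fill distance $\lesssim n_j^{-1/d}$ for all $j$. The first condition holds when the sample sizes fall geometrically, at a ratio exceeding $r$.

Implicit constants may depend on Φ, $d$, $r$, η, $A$ and the regularity constants. In cost statements they may also depend on $a,\lambda,\sigma$. In Theorems 1–3 they do not depend on $K$, the $n_j$ or the $v_j$.

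## 4. Error and cost of non-nested designs

### 4.1 How the level errors add

The first result places no condition on the relative position of the levels.

**Theorem 1.** *If $X_j$ has fill distance at most $h_j$ for each $j$, then*
$$\sup_{z\in\Omega}V(z)\lesssim\Big(\sum_{j=0}^K(v_jh_j^{2\nu})^\theta\Big)^{1/\theta}.$$

**Theorem 2.** *Under Assumption 1,*
$$\int_\Omega V\gtrsim\Big(\sum_{j=0}^K(v_jN_j^{-p})^\theta\Big)^{1/\theta}.$$

Hence, for every regular separated design, (1) is replaced by
$$\int_\Omega V\asymp\Big(\sum_{j=0}^Kb_j^{\,d/(d+2\nu)}\Big)^{(d+2\nu)/d}. \tag{3}$$
Independent designs contain accidental close pairs of sites. For them we prove the corresponding bound of weak type.

**Theorem 3.** *Under Assumption 2, suppose that $v_jN_j^{-p}\ge b$ for $M\ge1$ of the levels. Then for each $z\in\Omega$, with probability at least $1/2$,*
$$V(z)\gtrsim M^{1/\theta}b.$$

**Remark 1.** The MLGP allocation has $b_j\asymp b_0e^{\chi j}$, where $\chi=(2\alpha\nu-d\beta)/(d+2\nu)$. With these sample sizes, a regular design from either class has mean squared error larger than (1) by a factor of order
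$$\min\{K+1,\ 1+1/|\chi|\}^{2\nu/d}.$$
The loss is therefore also large near the critical case.

### 4.2 Comparison with nested designs

One may try to compensate by changing the allocation. For either class, let $C_\epsilon$ be the least cost of predicting $y_\infty$ with mean squared $L^2$ error at most $\epsilon^2$. The minimum is over $K$, the sample sizes and the designs in the class. Errors of random designs are averaged over the design. Define $C_\epsilon^{\rm mean}$ in the same way for the mean response.

**Theorem 4.** *For both classes, as $\epsilon\to0$,*
$$C_\epsilon\asymp\begin{cases}\epsilon^{-2/p},&\gamma p<1,\\ \epsilon^{-2/p}|\ln\epsilon|^{2+1/p},&\gamma p=1,\\ \epsilon^{-2\gamma},&\gamma p>1.\end{cases}$$

This exceeds (2) by exactly one logarithm in the critical case. The mean response is more sensitive.

**Theorem 5.** *For separated designs, as $\epsilon\to0$,*
$$C_\epsilon^{\rm mean}\asymp\begin{cases}\epsilon^{-2\theta(1+\gamma)},&\gamma p<1,\\ \epsilon^{-2\gamma}|\ln\epsilon|^{\theta(1+2p)},&\gamma p=1,\\ \epsilon^{-2\gamma},&\gamma p>1.\end{cases}$$
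*The same holds for independent designs if $p(1-\gamma p)<1$. This condition is satisfied whenever $2\nu\le d$ or $\gamma>1/4$.*

Nested designs estimate the mean at cost $O(\epsilon^{-2\max(\theta,\gamma)})$, with an extra factor $|\ln\epsilon|^{1+\theta}$ if $\gamma=\theta$. This is the usual multi-level calculation, recalled in Appendix C. Since $\theta(1+\gamma)>\max(\theta,\gamma)$ whenever $\gamma p<1$, the first line of Theorem 5 is polynomially larger.

Observation noise is known to impose the Monte Carlo rate on kernel quadrature (Cai, Lam and Scarlett, 2022). Here a similar limit arises from noise-free data.

## 5. Fixed budget designs

Given $K$ and $B\ge a^K$, put
$$\tau_j=\min\{K+1,\ (j+1)^2,\ (K-j+1)^2\},$$
so that $\sum_j1/\tau_j<5$. Let $m_j$ be the least nonnegative integer with
$$2^{dm_j}\ge \frac{B}{a^j\tau_j}.$$
At level $j$, divide Ω into cubes of side $2^{-m_j}$ and proceed in one of two ways.

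- **Independent design.** Draw one uniform site in each cube, and list the sites in random order. Assumption 2 holds with $A=2$.
- **Separated design.** Use the midpoints of the cubes, and omit level $j$ if $m_k\ge m_j$ for some $k>j$. The remaining midpoints with $m_j\le m$ are distinct points of $2^{-m-1}\mathbb Z^d$, so Assumption 1 holds with $\eta=1/2$.

Both designs cost $O(B)$. With $K$ and $B$ chosen as in Appendices B and C, they attain the orders in Theorems 4 and 5. Given $K$ and $B$, the allocation requires neither ν nor λ.

### 5.1 Examples

Let $d=1$, $\nu=1/2$ and $v_j=2^{-j}$. At level $j$, divide $[0,1]$ into $2^{K-j}$ equal intervals. Their left endpoints form a nested design with $\int V\asymp K2^{-K}$. Their midpoints fill the space better at every level, yet (3) gives $\int V\asymp K^22^{-K}$.

The eight-dimensional experiment of Chen and Tuo has $a=4$, $\lambda^2=1/2$ and $\nu=1.25$. Estimating the mean costs order $\epsilon^{-4}$ with nesting, and $\epsilon^{-32/7}$ in either non-nested class.

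A second-order solver on a planar mesh corresponds to $a=4$ and $\lambda^2=1/16$. For $d=5$ and $\nu=5/2$, the two costs are $O(\epsilon^{-1}|\ln\epsilon|^{3/2})$ and order $\epsilon^{-3/2}$.

## 6. Conclusion

Repeating sites across fidelity levels has a statistical benefit that exact co-kriging and reallocation of the budget cannot always replace. The benefit is also available to designs that only pair consecutive levels, since these observe each $\delta_j$ directly.

Two questions about independent designs remain open here. We have not shown that Theorem 3 strengthens to (3) for arbitrary level errors. We also have only the upper bound of Theorem 5 when $p(1-\gamma p)\ge1$, where accidental close pairs may lower the cost.

## References

- Cai, X., Lam, C. T., Scarlett, J. (2022). On average-case error bounds for kernel-based Bayesian quadrature. arXiv:2202.10615.
- Chen, G., Tuo, R. (2024). Fixed-budget optimal designs for multi-fidelity computer experiments. arXiv:2405.20644.
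- Chen, Z., Fan, J., Wang, K. (2026). When is multivariate kriging worthwhile? arXiv:2607.06832.
- Dupont, T., Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Floater, M. S., Iske, A. (1996). Multistep scattered data interpolation using compactly supported radial basis functions. *J. Comput. Appl. Math.* 73.
- Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numerica* 24.
- Kennedy, M. C., O'Hagan, A. (2000). Predicting the output from a complex computer code when fast approximations are available. *Biometrika* 87.
- Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.
- Le Gratiet, L., Garnier, J. (2014). Recursive co-kriging model for design of computer experiments with multiple levels of fidelity. *Int. J. Uncertain. Quantif.* 4.
- Li, K., Giles, D., Karvonen, T., Guillas, S., Briol, F.-X. (2023). Multilevel Bayesian quadrature. *AISTATS*.
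- Ma, P., et al. (2019). Multifidelity computer model emulation with high-dimensional output. arXiv:1909.01836.
- Qian, P. Z. G. (2009). Nested Latin hypercube designs. *Biometrika* 96.
- Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.
- Salatovic, S., Teckentrup, A. L., Krumscheid, S. (2026). Multilevel Gaussian processes with applications to inverse problems. arXiv:2610.23202.
- Sung, C.-L., et al. (2022). Stacking designs: designing multi-fidelity computer experiments with target predictive accuracy. arXiv:2211.00268.
- Tuo, R., Wang, W. (2020). Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. *J. Mach. Learn. Res.* 21.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

## Appendix A. Proofs for Theorems 1–3

Let $s=\nu+d/2$, and let $\|\cdot\|$ be the Sobolev–Slobodeckij norm of $H^s(\mathbb R^d)$. It is equivalent to the reproducing kernel Hilbert space norm of Φ (Wendland, 2005, Corollary 10.13). Thus, for finite signed measures ω on Ω,
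$$\operatorname{Var}\int\delta_j\,d\omega\asymp v_j\sup_{\|f\|\le1}\Big(\int f\,d\omega\Big)^2. \tag{A.1}$$
Let $\mathcal P$ be the space of polynomials of degree less than $s$. For a partition of Ω into cubes $Q$ of side ℓ,
$$\sum_Q\inf_{P\in\mathcal P}\sup_Q|f-P|^2\lesssim\ell^{2\nu}\|f\|^2. \tag{A.2}$$
This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders), Sobolev embedding and scaling.

Let μ be a point mass or Lebesgue measure on Ω. A linear predictor of $\int y_K\,d\mu$ has the form $\sum_k\int y_k\,d\omega_k$, with $\omega_k$ supported on $X_k$. Its mean squared error is
$$\sum_{j=0}^K\operatorname{Var}\int\delta_j\,d\mu_j,\qquad\text{where }\ \mu_j=\mu-\sum_{k\ge j}\omega_k. \tag{A.3}$$
The minimum over the $\omega_k$ is $V(z)$ or $W$, respectively.

### A.1 Proof of Theorem 1

**Lemma 1.** *For each nonempty level $k$, let $X_k$ have fill distance at most $h_k$ and choose $q_k>0$, with $\sum_k1/q_k\le1$. Let $t_j$ be the minimum of $q_kh_k^d$ over nonempty levels $k\ge j$. Then*
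$$\sup_zV(z)\lesssim\sum_{j=0}^Kv_jt_j^p,\qquad W\lesssim t_K\sum_{j=0}^Kv_jt_j^p.$$

*Proof. Step 1: the predictor.* Let Λ be a large integer, depending only on $d$ and ν. For each nonempty level put $g_j=\lceil\Lambda q_j^{1/d}\rceil$, and let $\ell_j$ be the least element of $\{\Lambda^n:n\in\mathbb Z\}$ that is at least $3g_jh_j$. Then $\ell_j^d\asymp q_jh_j^d$. For empty levels put $\ell_j=\infty$.

Call $j$ *active* if $\ell_j\le1$ and $\ell_j<\ell_k$ for all $k>j$. For active $j$, let $\mathcal Q_j$ partition Ω into cubes of side $\ell_j$. Assign the faces consistently, so that these partitions refine one another.

Split each $Q\in\mathcal Q_j$ into $g_j^d$ equal subcubes. Each has side at least $3h_j$, so its interior contains a site of $X_j$. Choose one site per subcube, forming a set $S_Q$. Equivalence of norms on $\mathcal P$ gives
$$\sup_Q|P|\lesssim\frac1{|Q|}\int_Q|P|\lesssim g_j^{-d}\sum_{x\in S_Q}|P(x)|+g_j^{-1}\sup_Q|P|.$$
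For large Λ the last term is absorbed. Hence $\sup_Q|P|\le C_1g_j^{-d}\sum_{S_Q}|P(x)|$, with $C_1$ independent of Λ. By the Hahn–Banach theorem, any signed measure ω on $Q$ agrees on $\mathcal P$ with a measure on $S_Q$ whose atoms have absolute value at most $C_1g_j^{-d}|\omega|(Q)$.

Working downward from level $K$, define $\omega_j$ for active $j$ by applying this replacement to $\mu_{j+1}$ on each cube of $\mathcal Q_j$. Put $\omega_j=0$ otherwise. For active $j$, the measure $\mu_j$ then annihilates $\mathcal P$ on every cube of $\mathcal Q_j$.

*Step 2: stability.* Put $\bar\mu_j=\mu+\sum_{k\ge j}|\omega_k|$. For active $j$, define
$$\Sigma_j=\sum_{Q\in\mathcal Q_j}\bar\mu_{j+1}(Q)^2.$$
Let $j<k$ be active, and let $Q\in\mathcal Q_j$ lie in $Q'\in\mathcal Q_k$. Since $Q$ meets at most $(2+g_k\ell_j/\ell_k)^d$ subcubes of $Q'$,
$$|\omega_k|(Q)\le\varepsilon_{jk}\,\bar\mu_{k+1}(Q'),\qquad \varepsilon_{jk}=C_1(2/g_k+\ell_j/\ell_k)^d.$$
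Also $\bar\mu_k(Q')\le(1+C_1)\bar\mu_{k+1}(Q')$. Therefore
$$\sum_{Q\in\mathcal Q_j}\big[\bar\mu_k(Q)^2-\bar\mu_{k+1}(Q)^2\big]\le2\sum_{Q\in\mathcal Q_j}|\omega_k|(Q)\,\bar\mu_k(Q)\le2(1+C_1)\varepsilon_{jk}\Sigma_k.$$
Let $D=1$ if μ is a point mass, and $D=\ell_K^d$ if it is Lebesgue measure. Then $\sum_{Q\in\mathcal Q_j}\mu(Q)^2\le D$. Summing over active $k>j$ gives
$$\Sigma_j\le D+2(1+C_1)\sum_k\varepsilon_{jk}\Sigma_k.$$
Here $\sum_kg_k^{-d}\le\Lambda^{-d}$ and $\sum_k(\ell_j/\ell_k)^d\le1/(\Lambda^d-1)$. We can thus choose Λ so that $2(1+C_1)\sum_k\varepsilon_{jk}\le1/2$. Downward induction yields $\Sigma_j\le2D$.

*Step 3: the error.* Given any $j$, let $k$ be the largest index in $[j,K]$ that minimizes $\ell_k$. Then $\ell_k^d\asymp t_j$, and no level in $[j,k)$ is active.

If $\ell_k\le1$, then $k$ is active and $\mu_j=\mu_k$. By (A.1), (A.2) and the Cauchy–Schwarz inequality,
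$$\operatorname{Var}\int\delta_j\,d\mu_j\lesssim v_j\ell_k^{2\nu}\sum_{Q\in\mathcal Q_k}\bar\mu_k(Q)^2\lesssim Dv_jt_j^p.$$
If $\ell_k>1$, then $\mu_j=\mu$ and $D\ge1$, so the variance is at most $v_j\lesssim Dv_jt_j^p$. Substituting in (A.3) proves the lemma. ∎

For Theorem 1, put $u_j=(v_jh_j^{2\nu})^\theta$, $U=\sum_ju_j$ and $q_j=U/u_j$. Then
$$\sum_jv_jt_j^p\le\sum_ju_j^{1+p}(U/u_j)^p=U^{1/\theta}.\qquad∎$$

### A.2 Perturbations that the data cannot detect

Write $\mathcal B(z,\rho)$ for an open ball. Fix $\phi\in C_c^\infty(\mathcal B(0,1))$ with $\phi(0)=1$, $|\phi|\le1$ and $\int\phi=0$. The bump $\phi_{z,\ell}=\phi((\cdot-z)/\ell)$ satisfies $\|\phi_{z,\ell}\|^2\lesssim\ell^{-2\nu}$ for $\ell\le1$.

Smooth functions with disjoint supports satisfy
$$\Big\|\sum_xf_x\Big\|^2\le2\sum_x\|f_x\|^2, \tag{A.4}$$
because at most two of them contribute to any difference in the Slobodeckij integral.

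For $1\le i\le K+1$, an *$(i,\rho)$-spike at $z$* is a tuple $(f_j)_{j<i}$ in $C_c^\infty(\mathcal B(z,\rho))$, each with integral zero, such that
$$\sum_{j<i}f_j(z)=1,\qquad\sum_{j\le k}f_j=0\ \text{ on }X_k\ \text{ for all }k<i.$$
Its *energy* is $\sum_j\|f_j\|^2/v_j$. Let $\mathcal E_i(z,\rho)$ be the infimum of these energies, equal to ∞ if no spike exists. It depends only on the levels below $i$ and is nonincreasing in ρ.

Suppose that $m<i$, that $\ell\le\min(\rho,1)$, and that $\mathcal B(z,\ell)$ contains no run with level in $[m,i)$. Then the single bump $f_m=\phi_{z,\ell}$ is a spike, so
$$\mathcal E_i(z,\rho)\lesssim\ell^{-2\nu}/v_m. \tag{A.5}$$

**Lemma 2.** *(a) For every ρ, $V(z)\gtrsim1/\mathcal E_{K+1}(z,\rho)$.*

*(b) Let $1\le k\le K$. If the runs of levels at least $k$ have pairwise disjoint balls $\mathcal B(x,\rho_x)$ with $\rho_x\le1/4$, then, summing over these runs,*
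$$1/W\lesssim1/v_k+\sum_x\mathcal E_k(x,\rho_x).$$

*Proof.* If $\sum_{j\le l}f_j$ vanishes on $X_l$ for every $l\le K$, then $\int\sum_jf_j\,d\mu=\sum_j\int f_j\,d\mu_j$. By (A.1) and the Cauchy–Schwarz inequality, the square of this number is at most a constant times the product of (A.3) and the energy. This gives (a).

For (b), fix a smooth ψ supported in $[1/4,3/4]^d$ with $\int\psi=1$, and take a $(k,\rho_x)$-spike $f^x$ at each $x$. Put $f_k=\psi$, $f_j=0$ for $j>k$, and $f_j=-\sum_x\psi(x)f_j^x$ for $j<k$. All the required partial sums vanish. Each spike with $\psi(x)\ne0$ is supported in Ω, so $\int_\Omega\sum_jf_j=1$. Now apply (A.4). ∎

The next lemma spreads a spike over many levels, and hides it from the nearby runs with spikes from lower levels.

**Lemma 3.** *Let $1\le m<i\le K+1$ and $J\subset[m,i)$. For $j\in J$, take weights $w_j\ge0$ summing to one and radii with $\ell_j+\rho'\le\rho\le1$. Let $S$ consist of the runs $(x,k)$ such that $j\le k<i$ and $x\in\mathcal B(z,\ell_j)$ for some $j\in J$. Suppose each run in $S$ is at distance at least $\rho'$ from $z$, and at least $2\rho'$ from every other run with level in $[m,i)$. Then*
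$$\mathcal E_i(z,\rho)\lesssim\sum_{j\in J}w_j^2\Big[\frac{\ell_j^{-2\nu}}{v_j}+\sum_{k=j}^{i-1}r^{(k-j)/2}\sum_{x\in X_k\cap\mathcal B(z,\ell_j)}\mathcal E_m(x,\rho')\Big].$$

*Proof.* Put $f_j=w_j\phi_{z,\ell_j}$ for $j\in J$, and $f_j=0$ for the other $j\in[m,i)$. For a run with level $k\in[m,i)$, let $R(x,k)=\sum_{j=m}^kf_j(x)$. This is zero outside $S$. For $j<m$ put
$$f_j=-\sum_{(x,k)\in S}R(x,k)f_j^x,$$
where $f^x$ is an $(m,\rho')$-spike at $x$. These spikes lie in disjoint balls. Each ball avoids $z$ and all other runs with level in $[m,i)$. Hence $(f_j)_{j<i}$ is an $(i,\rho)$-spike at $z$. The energy bound follows from (A.4) and the weighted Cauchy–Schwarz inequality
$$R(x,k)^2\lesssim\sum_{j\in J,\ j\le k}r^{(k-j)/2}w_j^2\,\mathbf 1\{x\in\mathcal B(z,\ell_j)\}.\qquad∎$$

### A.3 Proof of Theorem 2

Put
$$u_j=(v_jN_j^{-p})^\theta,\qquad U_i=\sum_{j<i}u_j,\qquad\rho_j=c_0N_j^{-1/d},$$
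where $c_0=\min(\eta/2,\ r^{-1/d}/4)$. Then $\rho_j\le1/4$ for $j\le K+1$. Distinct runs of levels at least $j$ are at distance at least $2\rho_j$.

We treat two cases together. For $i\le K$, let $z$ be the site of any run of level at least $i$. For $i=K+1$, let $z$ be uniform on Ω. For $m<i$, let $G_m$ be the event that $\mathcal B(z,\rho_m)$ contains no run with level in $[m,i)$. It always holds in the first case, and has probability at least $1-(2c_0)^d\ge1/2$ in the second. In both cases,
$$E\,\#\big(X_k\cap\mathcal B(z,\ell)\big)\lesssim N_k\ell^d\qquad(k<i,\ \ell>0). \tag{A.6}$$
For uniform $z$ this is immediate. For a site, the count is zero when $\ell\le\eta N_k^{-1/d}$, and a packing bound applies otherwise.

For a small constant κ, we prove by induction on $i\ge1$ that
$$E\big[\mathcal E_i(z,\rho_i)\mathbf 1_{G_m}\big]\le(\kappa U_i)^{-1-p}\quad\text{for some }m<i. \tag{A.7}$$
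If some $m<i$ has $u_m\ge U_i/3$, this follows from (A.5) with $\ell=\rho_m$. That covers $i=1$.

Otherwise choose $m$ with $U_i/3\le U_m\le2U_i/3$. Put
$$T=\kappa U_i/3,\qquad\ell_j^d=\frac T{u_jN_j},\qquad J=\{j\in[m,i):\ell_j\le\rho_i-\rho_m\}.$$
Since $\rho_i-\rho_m\ge(1-r^{-1/d})\rho_i$, each $j\in[m,i)\setminus J$ satisfies $u_j\lesssim TN_i/N_j\le Tr^{j-i}$. These $u_j$ sum to $O(T)$. For small κ we therefore have $u_J:=\sum_{j\in J}u_j\ge U_i/6$.

On $G_m$, apply Lemma 3 with $w_j=u_j/u_J$, $\rho=\rho_i$ and $\rho'=\rho_m$. The induction hypothesis gives $\mathcal E_m(x,\rho_m)\le T^{-1-p}$ at every site of level at least $m$. By (A.6) and $N_k\le r^{j-k}N_j$, the $j$th bracket has expectation at most a constant times
$$\ell_j^{-2\nu}/v_j+N_j\ell_j^d\,T^{-1-p}=2T^{-p}/u_j.$$
The left side of (A.7) is thus at most
$$CT^{-p}/u_J\le C'\kappa\,(\kappa U_i)^{-1-p},$$
with $C'$ independent of κ and $i$. Taking $\kappa\le1/C'$ closes the induction.

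Finally take $i=K+1$. Lemma 2(a) and the Cauchy–Schwarz inequality give
$$\int_\Omega V\gtrsim\frac{P(G_m)^2}{E[\mathcal E_{K+1}(z,\rho_{K+1})\mathbf 1_{G_m}]}\gtrsim U_{K+1}^{1/\theta}.\qquad∎$$

### A.4 Proof of Theorem 3

Random sites can be assumed to have only a very small separation. The recursion of Lemma 3 is a contraction on the logarithmic scale, and this removes the resulting loss.

**Lemma 4.** *Under Assumption 2, let $j_1<\dots<j_M<i\le K+1$, with $v_{j_l}N_{j_l}^{-p}\ge b$ for all $l$. Suppose $M$ exceeds a sufficiently large constant. For each $z\in\Omega$ there is an event $G(z)$, determined by the levels below $i$, such that $P(G(z)^c)\le M^{-3}$ and*
$$E\big[\mathcal E_i\big(z,(M^3N_i)^{-1/d}\big)\mathbf 1_{G(z)}\big]\lesssim M^{-1-p}/b.$$

*Proof.* Put $\xi=\exp(-\ln^3M)$ and $M_t=3^t\lceil\sqrt M\rceil$. Let $L\asymp\ln M$ be the largest integer with $M_L\le M$. Put $i_t=j_{M_t}$ for $t<L$, $i_L=i$, and $\rho_t=(\xi/N_{i_t})^{1/d}$. For a large constant $C_2\ge1$, define
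$$e_0=C_2\xi^{-p},\qquad e_t=C_2\,e_{t-1}^{1-\theta}/M_{t-1}.$$
By induction, $e_t\ge M^{-1-p}$. We construct events $G_t(z)$, determined by the levels below $i_t$, such that
$$E\big[\mathcal E_{i_t}(z,\rho_t)\mathbf 1_{G_t(z)}\big]\le e_t/b. \tag{A.8}$$
Write $\pi_t=\sup_zP(G_t(z)^c)$.

Let $G_0(z)$ be the event that no run with level in $[j_1,i_0)$ lies in $\mathcal B(z,(\xi/N_{j_1})^{1/d})$. Then $\pi_0\lesssim\xi$, and (A.5) gives (A.8).

For $t\ge1$, use Lemma 3 between the levels $i_{t-1}$ and $i_t$, with $\rho'=\rho_{t-1}$, $\rho=\rho_t$ and
$$J=\{j_l:M_{t-1}\le l<2M_{t-1}\},\quad w_j=1/M_{t-1},\quad\ell_j^d=q/N_j,\quad q=e_{t-1}^{-\theta}\le M.$$
Every $j\in J$ has $i_t-j\ge\sqrt M$. Thus $\ell_j^d$ and $\rho_{t-1}^d$ are at most $M\xi^{-1}r^{-\sqrt M}\rho_t^d$, and the conditions on the radii hold for large $M$.

Let $G_t(z)$ be the event that the distance conditions of Lemma 3 hold and that $G_{t-1}(x)$ holds for all $(x,k)\in S$. We have $E|S|\lesssim|J|q\le M^2$. Any two distinct runs have joint density at most $A^2$, so the distance conditions fail with probability $O(M^2\xi)$. The set $S$ is independent of the levels below $i_{t-1}$. Hence
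$$\pi_t\lesssim M^2(\xi+\pi_{t-1}).$$
By the same independence, the left side of (A.8) is at most a constant times
$$\frac{q^{-p}+qe_{t-1}}{M_{t-1}b}=\frac{2e_{t-1}^{1-\theta}}{M_{t-1}b}.$$
This proves (A.8).

It follows that $\pi_L\le(CM^2)^{L+1}\xi\le M^{-3}$. The numbers $F_t=\ln(M_t^{1+p}e_t)$ satisfy $F_t=(1-\theta)F_{t-1}+C$, with $F_0=O(\ln^3M)$. Since $(1-\theta)^L$ decays as a power of $M$, $F_L$ is bounded above. As $M_L>M/3$ and $\xi\le M^{-3}$, the lemma follows. ∎

For large $M$, Theorem 3 follows from Lemma 4 with $i=K+1$, Markov's inequality and Lemma 2(a). For bounded $M$, use (A.5) with $m=j_1$ and $\ell=cN_{j_1}^{-1/d}$. For small $c$, its hypothesis holds with probability at least $1/2$. ∎

## Appendix B. Analysis of cost for prediction

We prove Theorem 4.

*Upper bounds.* Apply Lemma 1 to the designs of Section 5, with $h_j=2^{-m_j}$. For the independent design take $q_j=5\tau_j$. For the separated design, assign each retained level to itself, and each omitted level $j$ to a retained $k>j$ with $m_k\ge m_j$. Let $q_k$ be the minimum of $5\tau_j$ over the levels assigned to $k$. In both cases $t_j\le5a^j\tau_j^2/B$, so
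$$\sup_zV(z)\lesssim B^{-p}\Gamma,\qquad W\lesssim a^KB^{-1-p}\Gamma, \tag{B.1}$$
where
$$\Gamma=\sum_{j=0}^K(\lambda^2a^p)^j\tau_j^{2p}\lesssim\begin{cases}1,&\gamma p<1,\\(K+1)^{1+2p},&\gamma p=1,\\(\lambda^2a^p)^K,&\gamma p>1.\end{cases}$$
Choose the least $K$ with $\sum_{j>K}v_j\le\epsilon^2/2$. Then $K\asymp|\ln\epsilon|$ and $a^K\asymp\epsilon^{-2\gamma}$. Taking $B$ to be a large multiple of the stated order gives $B\ge a^K$ and $\sup_zV(z)\le\epsilon^2/2$.

*Lower bounds.* Consider a design of cost $B$ that reaches accuracy ε. Its truncation error forces $\lambda^{2K}\lesssim\epsilon^2$. Hence $K\gtrsim|\ln\epsilon|$ and $B\ge a^K\gtrsim\epsilon^{-2\gamma}$, which settles the case $\gamma p>1$.

Take $r=\sqrt a$. Then $\sum_{j\le K}a^jN_j\lesssim B$. In particular,
$$v_0N_0^{-p}\gtrsim B^{-p}. \tag{B.2}$$
Theorems 2 and 3 give $\epsilon^2\gtrsim B^{-p}$, which settles the case $\gamma p<1$.

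If $\gamma p=1$, then $v_jN_j^{-p}=\sigma^2(a^jN_j)^{-p}$. For every $1\le i\le K+1$, it follows that
$$v_jN_j^{-p}\gtrsim(i/B)^p\quad\text{for at least half of the levels }j<i. \tag{B.3}$$
With $i=K+1$, Theorems 2 and 3 give $\epsilon^2\gtrsim K^{1+2p}B^{-p}$. Thus $B\gtrsim\epsilon^{-2/p}|\ln\epsilon|^{2+1/p}$. ∎

## Appendix C. Analysis of cost for the mean response

We prove Theorem 5.

*Upper bounds.* These follow from the bound on $W$ in (B.1), with the same $K$ and with $B$ a large multiple of the stated order.

For the nested comparison, run each site of the independent design at all lower levels as well. This multiplies the cost by at most $a/(a-1)$. Each $\delta_j$ is now observed directly, and Lemma 1 applied to one level at a time gives
$$W\lesssim B^{-1-p}\sum_{j=0}^K(\lambda^2a^{1+p})^j\tau_j^{1+p}.$$
The sum is $O(1)$, $O(K^{2+p})$ or $O((\lambda^2a^{1+p})^K)$ according as γ is below, equal to or above θ. This gives the nested costs quoted in Section 4.2.

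*Lower bounds.* Consider a design of cost $B$ that reaches accuracy ε. As before, $\lambda^{2K}\lesssim\epsilon^2$, which settles $\gamma p>1$.

Otherwise, let $k$ be the largest integer with $v_k\ge C_3\epsilon^2$, where $C_3$ is a large constant. For small ε we have $1\le k\le K$, $k\asymp|\ln\epsilon|$ and $a^k\asymp\epsilon^{-2\gamma}$. Call the runs of levels at least $k$ the *top runs*. Their number $n$ is at most $B/a^k$.

Put $H=B^p$ if $\gamma p<1$, and $H=B^pk^{-1-2p}$ if $\gamma p=1$. It suffices to find balls as in Lemma 2(b), with probability at least $1/2$ for a random design, such that
$$\sum_{\text{top runs}}\mathcal E_k(x,\rho_x)\lesssim nH. \tag{C.1}$$
Indeed, that lemma then gives $\epsilon^{-2}\lesssim1/v_k+BH/a^k$. The first term is absorbed for large $C_3$, and solving for $B$ gives the stated bounds.

*Separated designs.* Take $\rho_x=\rho_k$ as in Section A.3. Then (C.1) follows from (A.7) with $i=k$, together with (B.2) or (B.3).

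*Independent designs with $\gamma p=1$.* We may assume $B\le a^kk^2$, since $\theta(1+2p)<2$. Then $n\le k^2$. By (B.3), Lemma 4 applies with $i=k$, $M\asymp k$ and $b\asymp(k/B)^p$. The top runs are independent of the lower levels. The probability that some $G(x)$ fails, or that two of the balls overlap, is $O(nM^{-3})\to0$. Markov's inequality gives (C.1).

*Independent designs with $\gamma p<1$.* We may assume $B\le\epsilon^{-2\theta(1+\gamma)}$. Put $\zeta=\lambda^{-2/p}/a>1$. For a top run at $x$ and $j<k$, let $\Delta_j$ be the distance to the nearest other run of level at least $j$, capped at $1/2$. Define
$$e(x)=\min_{j<k}\lambda^{-2j}(2\Delta_j)^{-2\nu},$$
and take $\rho_x=\Delta_j/2$ at a minimizing $j$. These balls are disjoint, and $\mathcal E_k(x,\rho_x)\lesssim e(x)$ by (A.5).

Fix an integer $0\le t<k$, and suppose $e(x)>\zeta^{tp}B^p$. For each $j\le t$, the cube $Q_j$ centered at $x$ with volume $\zeta^{j-t}a^j/B\le1$ then contains another run of level at least $j$. Start at $j=0$, choose such a run, let $l$ be the minimum of its level and $t$, and continue from $j=l+1$. This partitions $\{0,\dots,t\}$ into intervals $[j,l]$.

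For an interval with $l<t$, the set $X_l$ meets $Q_j$. Conditionally on the levels at least $t$, these events are independent. Since $n_l\le B/a^l$, each has probability at most $A\zeta^{j-t}a^{j-l}$. For the last interval, some other run of level at least $t$ lies in $Q_j$, which has probability at most $A^2\zeta^{j-t}a^{j-t}$.

A partition is determined by its left endpoints, one of which is 0. Summing over partitions gives
$$P\big(e(x)>\zeta^{tp}B^p\big)\lesssim a^{-t}\zeta^{-t}\prod_{j=1}^t\big(1+A^2a\,\zeta^{j-t}\big)\lesssim(a\zeta)^{-t}.$$
The condition $p(1-\gamma p)<1$ is equivalent to $\zeta^p<a\zeta$. Therefore
$$E\big[e(x)\,\mathbf 1\{e(x)\le\zeta^{(k-1)p}B^p\}\big]\lesssim B^p.$$
The probability that some top run exceeds this truncation is at most a constant times $B(a\zeta)^{-k}\asymp B\epsilon^{2/p}$. This tends to zero because $\theta(1+\gamma)<1/p$. Markov's inequality gives (C.1) and completes the proof. ∎
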